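\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{Active Set Prediction with Memory Is Accelerated:\\ Tight Rates for Convex $\ell_1$-Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case iteration complexity of active-set methods for convex $\ell_1$-regularized problems that release variables according to the minimum norm subgradient and then minimize over the free variables. The deciding parameter is the number $m$ of iterations for which an idle variable is kept free. For condition number $\kappa$, the number of iterations needed to reduce the error by a factor $\epsilon$ is
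\[
\Theta\big((\sqrt\kappa+\kappa/m)\log(1/\epsilon)\big).
\]
Thus the plain working-set method, which never discards a variable, attains the accelerated rate without momentum or step sizes. In contrast, the orthant-based method of Keskar, Nocedal, \"Oztoprak and W\"achter, which has no memory, can be as slow as ISTA, even on a lasso problem with exact Newton steps. Without strong convexity, the working-set method converges at the rate $O(k^{-3})$ in the $\ell_1$ geometry. We also bound the cost of releasing few variables at a time and of inexact subspace minimization, and we prove lower bounds for all deterministic working-set methods.
\end{abstract}

\noindent\textit{AMS Subject Classification}: 49M; 65K; 68Q; 90C

\section{Introduction}\label{intro}

Many successful solvers for sparse estimation work on only a few variables at a time; see e.g.\ \cite{glmnet,blitz,celer,newglmnet}. They predict which variables vanish at the solution, optimize over the others, and revise the prediction. In this paper we ask how many revisions are needed, and which features of a method determine that number.

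We study the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \phi(x)=f(x)+\mu\|x\|_1,
\end{equation}
where $f$ is convex and differentiable, $\mu>0$, and the level sets of $\phi$ are bounded. We write $x^\star$ for a minimizer and $s$ for the number of its nonzero entries.

The methods of interest release a zero variable when $|\nabla_i f(x)|>\mu$. They fall into two groups. Methods in the first group rebuild the free set from the current iterate. Examples are the orthant-based methods of \cite{owl,family,oba} and the proximal Newton method of \cite{quic}. Methods in the second group accumulate a working set, as in the ever-active strategy of \cite{strong} and in adaptive sieving \cite{sieving}.

Our starting point is the OBA method of Keskar, Nocedal, \"Oztoprak and W\"achter \cite{oba}. It releases the variables with the largest violations and computes a Newton step. A corrective cycle then fixes at zero the released variables that fail to move as predicted. For a strongly convex problem with condition number $\kappa$, the rate proved in \cite{oba} is $(1-1/\kappa)^k$. This rate comes entirely from a safeguard based on the iterative soft-thresholding algorithm (ISTA), although the safeguard was never triggered in the reported experiments. It is therefore natural to ask what prediction and subspace minimization achieve by themselves.

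Existing theory does not answer this question. The iteration bounds for other methods that alternate gradient and subspace steps are also proportional to $\kappa$ \cite{dostal,solntsev}. For growing working sets, finite termination is known \cite{sieving}, and an argument of Clarkson \cite{clarkson} bounds the number of rounds by $s$. The method of \cite{blitz} obtains a prescribed linear rate by also admitting variables that violate no optimality condition. Fully corrective greedy selection, which releases one variable at a time, has the rate $O(1/k)$, and needs $O(\kappa s\log(1/\epsilon))$ iterations in the strongly convex case \cite{ssz}. Releasing $\tau$ variables at a time gives $O(1/(\tau k))$ for incoherent dictionaries \cite{osga}. One can obtain the accelerated rate by adding momentum, as in FISTA \cite{fista}, but the subspace minimization then plays no part in the bound. The closest recent work concerns $\ell_1$-regularized PageRank, where growing active sets lead to fast local algorithms \cite{cui,mwp,weiyang,zhou}. The Hessian is then an M-matrix, so that a released variable never returns to zero.

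We show that the two groups of methods have different complexities, and we determine the transition between them. Suppose that a variable is kept free for $m$ iterations after it was last released or nonzero. Then the worst-case number of iterations is
\begin{equation}\label{headline}
\Theta\Big(\big(\sqrt\kappa+\kappa/m\big)\log(1/\epsilon)\Big).
\end{equation}
The lower bound for $m=1$ is attained by OBA itself, so the dependence on $\kappa$ in \cite{oba} cannot be improved. For $m\ge\sqrt\kappa$, the same prediction rule is accelerated for every smooth strongly convex $f$, although it uses no extrapolation. With unlimited memory it also has the rate $O(k^{-1-2/p})$ in every weighted $\ell_p$-norm at once. To our knowledge, these are the first accelerated rates for an unmodified working-set method on general problems of the form \eqref{prob}. All of these statements count outer iterations, each consisting of one full gradient evaluation and one minimization over the free variables.

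The upper bounds follow from the fact that memory makes the released sets disjoint. We use this in the way that Nemirovski and Yudin \cite{ny} use orthogonal gradients in their analysis of conjugate gradient methods. The lower bound in terms of $\kappa/m$ requires a new construction, in which variables repeatedly violate their optimality conditions long before they become nonzero.

The paper has five sections. Section~\ref{algo} describes the framework and Section~\ref{rates} states its rates of convergence. Section~\ref{examples} presents the worst-case examples, and Section~\ref{final} contains final remarks. The proofs are given in two appendices.

\section{The Proposed Framework}\label{algo}

For an index set $\W$, let $x_\W$ be the vector that agrees with $x$ on $\W$ and is zero elsewhere. The element of least norm in $\partial\phi(x)$ is given by
\begin{equation}\label{mnsg}
g_i(x)=\begin{cases}
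\nabla_if(x)+\mu\sgn(x_i) & \text{if } x_i\ne0,\\
\sgn(\nabla_if(x))\max\{|\nabla_if(x)|-\mu,\,0\} & \text{if } x_i=0.
\end{cases}
\end{equation}
A point $x$ supported in $\W$ minimizes $\phi$ among all such points if and only if $g(x)_\W=0$. We then call it a \emph{subspace minimizer} on $\W$. We abbreviate
\[
g^k=g(x^k),\qquad \Delta_k=\phi(x^k)-\phi(x^\star),\qquad \delta_k=\phi(x^k)-\phi(x^{k+1}).
\]

The framework has two integer parameters, either of which may be infinite. The \emph{budget} $\tau\ge1$ limits the number of variables released in one iteration; they are chosen by the greedy rule of \cite{oba}. The \emph{memory} $m\ge1$ determines how long a variable remains in the working set $\W^k$.

\begin{algorithm}[H]
\caption{Active Set Prediction with Memory}\label{alg}
\begin{algorithmic}[1]
\STATE Given $m$ and $\tau$, set $x^0=0$ and $\W^0=\emptyset$.
\FOR{$k=0,1,2,\dots$}
\STATE \textit{Prediction}: $\U^k=\{i\notin\W^k:\ |\nabla_if(x^k)|>\mu\}$.
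\STATE \textit{Selection}: let $\V^k$ consist of $\min\{\tau,|\U^k|\}$ indices in $\U^k$ with the largest $|g_i^k|$.
\STATE \textit{Memory}:
\[
\W^{k+1}=\bigcup_{\max\{0,\,k-m+1\}\le l\le k}\big(\supp(x^l)\cup\V^l\big).
\]
\STATE \textit{Subspace Phase}: let $x^{k+1}$ be a subspace minimizer on $\W^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The two extreme cases are familiar. For $m=\infty$ we have $\W^{k+1}=\W^k\cup\V^k$, which is the standard working-set method. For $m=1$ we have $\W^{k+1}=\supp(x^k)\cup\V^k$. This is the free set with which OBA begins its corrective cycle, and step~6 produces the best point that any such cycle could return. If $m=1$, $\tau=\infty$ and $f$ is quadratic, Algorithm~\ref{alg} is the exact proximal Newton method with the free set of \cite{quic}.

We say that $f$ is \emph{$L$-smooth in a norm $\|\cdot\|$ along $\tau$-sparse directions} if
\begin{equation}\label{smooth}
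f(x+d)\le f(x)+\nabla f(x)^Td+\tfrac L2\|d\|^2
\end{equation}
for all $x$ and all $d$ with at most $\tau$ nonzero entries. For $\tau=\infty$ we simply say that $f$ is $L$-smooth.

Step~6 need not be carried out exactly. Suppose that \eqref{smooth} holds in the Euclidean norm. We say that the subspace phase has \emph{tolerance} $\xi\ge0$ if $x^{k+1}$ is supported in $\W^{k+1}$ and
\begin{equation}\label{inexact}
\|g^k_{\V^k}\|_2^2\le 2L\delta_k,\qquad
\|g^{k+1}_{\W^{k+1}}\|_2^2\le 2L\xi^2\delta_k .
\end{equation}
The first inequality holds for any descent method started at $x^k-g^k_{\V^k}/L$ (see Lemma~\ref{lem:descent}). The second is a relative residual test that involves only the working set. An exact subspace phase has tolerance zero and does not require $L$ to be known.

\section{Rates of Convergence}\label{rates}

Our first result shows that limited memory, a limited budget and inexact minimization each add one term to the accelerated iteration count. The results of this section are proved in Appendix~\ref{app:upper}.

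\begin{thm}\label{thm:linear}
Let $f$ be $L$-smooth in the Euclidean norm along $\tau$-sparse directions, and let the subspace phase have tolerance $\xi$. Suppose that $\Delta_k\ge\frac\lambda2\|x^k-x^\star\|_2^2$ for some $\lambda>0$ and all $k$. Set $\kappa=L/\lambda$ and
\begin{equation}\label{period}
N=\Big\lceil 7\sqrt\kappa+48\,\kappa\Big(\frac1m+\frac s\tau+\xi^2\Big)\Big\rceil .
\end{equation}
Then the iterates of Algorithm~\ref{alg} satisfy $\Delta_{k+N}\le\frac12\Delta_k$ for every $k\ge0$.
\end{thm}

The hypotheses hold if $f$ is $\lambda$-strongly convex with an $L$-Lipschitz gradient, which is the setting of \cite{oba}. They also allow a singular Hessian, since growth is required only at the iterates. Strict complementarity is not assumed.

In particular, take $m\ge\sqrt\kappa$, $\tau=\lceil s\sqrt\kappa\rceil$ and $\xi\le\kappa^{-1/4}$, with $\kappa,s\ge1$. Then $\Delta_k\le\epsilon\Delta_0$ after $O(\sqrt\kappa\log(1/\epsilon))$ iterations, and only $O(\kappa s\log(1/\epsilon))$ variables are ever released. Neither bound depends on $n$.

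The second result requires no growth condition.

\begin{thm}\label{thm:sublinear}
Let $m=\infty$, let the subspace phase be exact, and let $K\ge1$.
\begin{enumerate}
\item[(a)] Let $\tau=\infty$. If $f$ is $L$-smooth in the norm $\|x\|=(\sum_i\omega_i|x_i|^p)^{1/p}$, where $1\le p<\infty$ and all $\omega_i>0$, then
\[
\Delta_K\le\frac{2L\|x^\star\|^2}{K^{1+2/p}} .
\]
\item[(b)] Let $\tau=\infty$. If $f$ is $L$-smooth in the Euclidean norm, then
\[
\Delta_K\le\frac{L\|x^\star\|_2^2}{(K+1)(K+2)} .
\]
\item[(c)] If $f$ is $L_1$-smooth in $\|\cdot\|_1$ and $L_2$-smooth in $\|\cdot\|_2$ along $\tau$-sparse directions, then
\[
\Delta_K\le4\|x^\star\|_1^2\Big(\frac{L_1}{K^3}+\frac{L_2}{\tau K}\Big).
\]
\end{enumerate}
\end{thm}

The algorithm in part~(a) does not depend on $p$, $\omega$ or $L$, so it satisfies all of these bounds simultaneously. Similarly, for $\tau=\infty$ and an exact subspace phase, the proof of Theorem~\ref{thm:linear} is valid in every weighted Euclidean norm. One may then take for $\kappa$ the condition number under the best diagonal scaling.

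For $p=1$ the rate is $O(K^{-3})$, and $L$ only has to bound the diagonal entries of $\nabla^2f$. For comparison, first-order methods for smooth convex minimization over a high-dimensional $\ell_1$-ball cannot improve on $K^{-2}$ by more than a logarithmic factor \cite{guzman}. The additional power of $K$ is due to the subspace phase. The bound in~(b) is less than half of the standard bound for FISTA \cite{fista}.

Part~(c) shows that the cubic rate does not require large subproblems. With a suitable budget, the error falls below $\epsilon$ after $O(1+(L_1\|x^\star\|_1^2/\epsilon)^{1/3})$ iterations, using $O(1+L_2\|x^\star\|_1^2/\epsilon)$ variables in total.

\section{Worst-Case Examples}\label{examples}

We now show that these rates are sharp. In every example $f$ is a strictly convex quadratic, so \eqref{prob} is a lasso problem, and $\mu>0$ is arbitrary. The constructions are given in Appendix~\ref{app:lower}.

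\subsection{Memory}

\begin{thm}\label{thm:memory}
Let $m$ be finite, $\kappa\ge1000m^2$ and $K\ge1$. There is a strictly convex quadratic $f$ in at most $8K^3$ variables, with condition number at most $\kappa$, for which Algorithm~\ref{alg} with $\tau=\infty$ and an exact subspace phase satisfies
\begin{equation}\label{memlower}
\Delta_k\ge\frac12\Big(1-\frac{240\,m}{\kappa}\Big)^k\Delta_0,\qquad 0\le k\le K .
\end{equation}
Moreover, let $m=1$ and fix any admissible parameters of OBA \cite[Algorithm~2]{oba}. After sufficiently many variables that remain zero are appended, OBA generates the same iterates when it is started at $0$ with the exact Hessian and exact linear solves.
\end{thm}

On this example every component of OBA works as intended. Each corrective cycle ends after at most two linear solves, the unit step is accepted, and the safeguard is never invoked. Nevertheless, the method needs $\Omega(\kappa\log(1/\epsilon))$ iterations.

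The sublinear rates depend on memory in the same way. Take $K\ge m$ and $\kappa=1000mK$, and let $L$ be the largest eigenvalue of the Hessian. Since $\Delta_0\ge L\|x^\star\|_2^2/(2\kappa)$, inequality \eqref{memlower} gives
\[
\Delta_K\ge0.38\,\Delta_0\ge \frac{L\|x^\star\|_2^2}{6000\,mK}.
\]
Thus Theorem~\ref{thm:sublinear}(b) fails for every fixed finite memory.

\subsection{Sparsity}

One may ask whether a more elaborate prediction rule could do better while keeping the iterates sparse. A \emph{working-set method with budget $\tau<\infty$} is any deterministic procedure that produces sets $\emptyset=\W^0\subseteq\W^1\subseteq\cdots$ with $|\W^{k+1}\setminus\W^k|\le\tau$, and points $x^k$ supported in $\W^k$. The choice of $\W^{k+1}$ may depend on the values of $f$ and of its full gradient at \emph{all} points supported in $\W^k$. For a quadratic $f$, the method therefore knows the corresponding columns of the Hessian. Algorithm~\ref{alg} belongs to this class for every $m$, once each working set is replaced by its union with the earlier ones.

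\begin{thm}\label{thm:general}
Fix a working-set method with budget $\tau$, and let $K\ge1$. For each of the following statements there is a strictly convex quadratic $f$, with $x^\star\neq0$, for which it holds.
\begin{enumerate}
\item[(a)] The condition number is at most a given $\kappa>1$, and
\[
\Delta_K\ge\frac12\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2K}\Delta_0.
\]
\item[(b)] For all $p\in[1,2]$, $f$ is $4$-smooth in $\|\cdot\|_p$ and $\Delta_K\ge\|x^\star\|_p^2/(32K^{1+2/p})$.
\item[(c)] The condition number is at most a given $\kappa\ge6$, the solution has a given even number $s\ge2$ of nonzero entries, and
\[
\Delta_K\ge\Big(1-\frac{6K\tau}{\kappa s}\Big)\Delta_0.
\]
\item[(d)] The function $f$ is $2$-smooth in $\|\cdot\|_2$ and $\Delta_K\ge\|x^\star\|_1^2/(9\tau K)$.
\end{enumerate}
Parts (a) and (b) also hold for Algorithm~\ref{alg} with $\tau=\infty$.
\end{thm}

Hence no working-set method can improve the terms $\sqrt\kappa$ and $\kappa s/\tau$ in \eqref{period}, or either term in Theorem~\ref{thm:sublinear}(c), by more than a constant factor. We also obtain \eqref{headline}.

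\begin{cor}\label{cor:main}
Let $\kappa\ge4$, $0<\epsilon\le\frac14$ and $1\le m\le\infty$. Consider Algorithm~\ref{alg} with $\tau=\infty$ and an exact subspace phase. The worst-case number of iterations needed to reach $\Delta_k\le\epsilon\Delta_0$, over all dimensions and all smooth strongly convex $f$ with condition number at most $\kappa$, is
\[
\Theta\big((\sqrt\kappa+\kappa/m)\log(1/\epsilon)\big),
\]
with absolute constants. The same holds if $f$ is restricted to be quadratic.
\end{cor}

The upper bound is Theorem~\ref{thm:linear}. Theorem~\ref{thm:general}(a) gives the first term of the lower bound, and Theorem~\ref{thm:memory} gives the second when $\kappa\ge1000m^2$. In the remaining case, $\kappa/m\le32\sqrt\kappa$.

\subsection{Conjugate Gradients versus Steepest Descent}

The role of memory has a simple interpretation. We show in Appendix~\ref{app:upper} that, if $f$ is $L$-smooth in the Euclidean norm, any two subspace minimizers $x$ and $y$ satisfy
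\begin{equation}\label{interp}
\phi(y)\ge\phi(x)+g(x)^T(y-x)+\tfrac1{2L}\|g(x)-g(y)\|_2^2 .
\end{equation}
This is the usual inequality for an $L$-smooth convex function with gradient $g$. At subspace minimizers, therefore, $\phi$ behaves as if it were smooth.

Let $\tau=\infty$. For $m=1$, consecutive subgradients are orthogonal, as in steepest descent with exact line searches. For $m=\infty$, all subgradients are mutually orthogonal, as in the conjugate gradient method. In fact their supports are disjoint, and this stronger property yields the rates for $p\ne2$.

The familiar zigzag example for steepest descent cannot be used to prove Theorem~\ref{thm:memory}, because Algorithm~\ref{alg} never revisits a support. In our example the support grows steadily. However, most of the error belongs to variables that are released too early, remain at zero, and are forgotten before they become useful. The times of these premature releases are nearly uncorrelated, which keeps the condition number small.

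\section{Final Remarks}\label{final}

We have determined the worst-case number of iterations of active set prediction as a function of its memory. Without memory, even exact subspace minimization can fail to improve on ISTA by more than a constant factor. A memory of order $\sqrt\kappa$ is necessary and sufficient for the accelerated rate. For the design of orthant-based and proximal Newton methods, this suggests that a variable rejected by a corrective step should remain eligible to move in later subspace phases.

Our upper bounds do not count the linear systems solved within a subspace phase, which is itself an $\ell_1$-regularized problem on the working set. They are most informative when $n$ is large and the full gradient dominates the cost. We have not shown that the term $\kappa\xi^2$ in \eqref{period} is necessary, and the lower bound for the term $\kappa s/\tau$ concerns a constant reduction of the error. The results are worst-case statements, and we report no numerical experiments.

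\appendix

\section{Convergence Analysis}\label{app:upper}

We begin with two lemmas. The first measures the decrease that a release makes available.

\begin{lem}\label{lem:descent}
Let \eqref{smooth} hold along $\tau$-sparse directions in a weighted $\ell_p$-norm with dual norm $\|\cdot\|_*$. Then there is a vector $d$ supported in $\V^k$ such that
\[
\phi(x^k+d)\le\phi(x^k)-\tfrac1{2L}\|g^k_{\V^k}\|_*^2 .
\]
In the Euclidean norm one may take $d=-g^k_{\V^k}/L$. In particular, an exact subspace phase satisfies $\|g^k_{\V^k}\|_*^2\le2L\delta_k$.
\end{lem}

\begin{proof}
Let $\gamma=\|g^k_{\V^k}\|_*$. By the equality case of H\"older's inequality, there is a $d$ supported in $\V^k$ with $\|d\|=\gamma/L$, $(g^k)^Td=-\gamma^2/L$, and $d_ig^k_i\le0$ for all $i$. For $i\in\V^k$ we have $x^k_i=0$ and $g^k_i\ne0$, so \eqref{mnsg} gives
\[
\nabla_if(x^k)d_i+\mu|d_i|=g_i^kd_i .
\]
By \eqref{smooth}, $\phi(x^k+d)\le\phi(x^k)+(g^k)^Td+\frac L2\|d\|^2=\phi(x^k)-\gamma^2/(2L)$. The last assertion follows because $x^k+d$ is supported in $\W^{k+1}$.
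\end{proof}

The second lemma records the effect of memory.

\begin{lem}\label{lem:disjoint}
For every $k$, the sets $\V^l$ with $k\le l\le k+m$ are pairwise disjoint, and $x^k$ vanishes on all of them. Consequently, in every weighted $\ell_p$-norm,
\begin{equation}\label{disjoint}
\sum_{l=k}^{k+m}\|x^\star_{\V^l}\|^p\le\|x^k-x^\star\|^p .
\end{equation}
\end{lem}

\begin{proof}
The set $\V^l$ does not meet $\W^l$. The set $\W^l$ contains $\supp(x^l)$, and it contains $\supp(x^j)\cup\V^j$ whenever $\max\{0,l-m\}\le j<l$. This proves the first claim. The vectors $x^\star_{\V^l}$ are therefore restrictions of $x^\star-x^k$ to disjoint sets, which gives \eqref{disjoint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Fix $k$ and let $\rho=(2\Delta_k/\lambda)^{1/2}$. By \eqref{inexact} the errors are nonincreasing, so $\|x^l-x^\star\|_2\le\rho$ for all $l\ge k$. For $k<l\le k+N$, convexity gives
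\[
\Delta_l\le(g^l)^T(x^l-x^\star).
\]
We split the inner product into three parts and apply \eqref{inexact} to each.
\begin{itemize}
\item The indices in $\W^l$ contribute at most $\xi\rho\sqrt{2L\delta_{l-1}}$.
\item On $\V^l$ we have $x^l=0$. These indices contribute at most $r_l\sqrt{2L\delta_l}$, where $r_l=\|x^\star_{\V^l}\|_2$.
\item On the remaining set $\mathcal R$ we also have $x^l=0$. Either $g^l_{\mathcal R}=0$, or $|\V^l|=\tau$ and the selection rule gives $\|g^l_{\mathcal R}\|_\infty\le\|g^l_{\V^l}\|_2/\sqrt\tau$. Since $\|x^\star_{\mathcal R}\|_1\le\sqrt s\,\|x^\star_{\mathcal R}\|_2\le\sqrt s\,\rho$, these indices contribute at most $\rho\sqrt{s/\tau}\sqrt{2L\delta_l}$.
\end{itemize}
Divide $k+1,\dots,k+N$ into at most $1+N/m$ runs of at most $m$ consecutive indices. Applying \eqref{disjoint} to each run gives
\[
\sum_{l=k+1}^{k+N}r_l^2\le(1+N/m)\rho^2 .
\]
We now sum over $l$, and use the Cauchy--Schwarz inequality together with $\sum_{l\ge k}\delta_l\le\Delta_k$. With $\sigma=1/m+s/\tau+\xi^2$, we obtain
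\begin{align*}
N\Delta_{k+N}
&\le\rho\sqrt{2L\Delta_k}\,\Big(\xi\sqrt N+\sqrt{1+N/m}+\sqrt{Ns/\tau}\Big)\\
&\le2\sqrt\kappa\,\Delta_k\sqrt{3(1+N\sigma)} .
\end{align*}
By \eqref{period}, $N^2\ge7\sqrt\kappa N+48\kappa\sigma N\ge48\kappa(1+N\sigma)$. Hence $\Delta_{k+N}\le\frac12\Delta_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sublinear}]
We may assume that $\Delta_K>0$. Parts (a) and (c) use the following observation. If $\Delta_k\le u_k\sqrt{2\delta_k}$ for all $k<K$, then $u_k>0$ and
\[
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}=\frac{\delta_k}{\Delta_k\Delta_{k+1}}\ge\frac{\delta_k}{\Delta_k^2}\ge\frac1{2u_k^2}.
\]
Therefore
\begin{equation}\label{recip}
\frac1{\Delta_K}\ge\frac12\sum_{k=0}^{K-1}u_k^{-2}.
\end{equation}

\emph{Part (a).} Since $\tau=\infty$ and the subspace phase is exact, $g^k$ is supported in $\V^k$, where $x^k$ vanishes. Let $r_k=\|x^\star_{\V^k}\|$. By convexity and Lemma~\ref{lem:descent},
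\[
\Delta_k\le-(g^k)^Tx^\star\le\|g^k\|_*\,r_k\le\sqrt L\,r_k\sqrt{2\delta_k}.
\]
Lemma~\ref{lem:disjoint} gives $\sum_kr_k^p\le\|x^\star\|^p$. Since $t\mapsto t^{-2/p}$ is convex and decreasing,
\[
\sum_{k=0}^{K-1}r_k^{-2}\ge K\big(\|x^\star\|^p/K\big)^{-2/p}=\frac{K^{1+2/p}}{\|x^\star\|^2}.
\]
The claim follows from \eqref{recip} with $u_k=\sqrt L\,r_k$.

\emph{Part (b).} We first prove \eqref{interp}. If $x$ is a subspace minimizer and $x_i\ne0$, then $g_i(x)=0$ and $|\nabla_if(x)|=\mu$. Hence the second formula in \eqref{mnsg} holds for \emph{every} $i$. Soft-thresholding is nonexpansive, so two subspace minimizers satisfy
\[
\|g(x)-g(y)\|_2\le\|\nabla f(x)-\nabla f(y)\|_2 .
\]
Every convex $L$-smooth function satisfies \cite[Theorem~2.1.5]{nesterov}
\[
f(y)\ge f(x)+\nabla f(x)^T(y-x)+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|_2^2 .
\]
Adding $\mu\|y\|_1\ge\mu\|x\|_1+(g(x)-\nabla f(x))^T(y-x)$ gives \eqref{interp}.

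The rest of the argument follows the analysis of optimal methods for smooth problems in \cite{droritaylor,ogm}. Let $\gamma_k=\|g^k\|_2$ and $r_k=\|x^\star_{\V^k}\|_2$. The vector $g^{k+1}$ vanishes on $\W^{k+1}$, so it is orthogonal to $x^k$, $x^{k+1}$ and $g^k$. Applying \eqref{interp} to the pairs $(x^k,x^\star)$ and $(x^{k+1},x^k)$ gives
\begin{equation}\label{two}
\Delta_k+\frac{\gamma_k^2}{2L}\le\gamma_kr_k,\qquad
\Delta_{k+1}-\Delta_k+\frac{\gamma_k^2+\gamma_{k+1}^2}{2L}\le0 .
\end{equation}
Set $a_k=k+2$ for $k<K$, $a_K=1$, and $A_k=\sum_{l=0}^ka_l$. Then $2A_k=(k+1)(k+4)\ge a_k^2$ for $k<K$, and $A_K=\frac12(K+1)(K+2)\ge a_K^2$. Multiply the first inequality in \eqref{two} by $a_k$ for $k\le K$, multiply the second by $A_k$ for $k<K$, and add. The errors telescope to $A_K\Delta_K$. The coefficient of $\gamma_k^2/(2L)$ is $2A_k$ for $k<K$ and $A_K$ for $k=K$. Hence
\[
A_K\Delta_K\le\sum_{k=0}^K\Big(a_k\gamma_kr_k-\frac{a_k^2\gamma_k^2}{2L}\Big)\le\frac L2\sum_{k=0}^Kr_k^2\le\frac L2\|x^\star\|_2^2 .
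\]

\emph{Part (c).} Let $R=\|x^\star\|_1$ and $r_k=\|x^\star_{\V^k}\|_1$, so that $\sum_kr_k\le R$. We have $(g^k)^Tx^k=0$, and the entries of $g^k$ outside $\V^k$ are at most $\|g^k_{\V^k}\|_2/\sqrt\tau$ in magnitude. Applying Lemma~\ref{lem:descent} in both norms gives
\[
\Delta_k\le\|g^k_{\V^k}\|_\infty\,r_k+\frac{\|g^k_{\V^k}\|_2}{\sqrt\tau}R\le u_k\sqrt{2\delta_k},
\qquad u_k=\sqrt{L_1}\,r_k+R\sqrt{L_2/\tau}.
\]
By \eqref{recip} and the convexity of $t\mapsto t^{-2}$,
\[
\Delta_K\le\frac2{K^3}\Big(\sum_{k=0}^{K-1}u_k\Big)^2
\le\frac{2R^2}{K^3}\Big(\sqrt{L_1}+K\sqrt{L_2/\tau}\Big)^2
\le4R^2\Big(\frac{L_1}{K^3}+\frac{L_2}{\tau K}\Big).\qedhere
\]
\end{proof}

\section{Construction of the Examples}\label{app:lower}

In each example we specify a strictly convex quadratic $\psi$ with a nonnegative minimizer, and set
\[
f(x)=\psi(x)-\mu\one^Tx,
\]
where $\one$ is the vector of ones. Then $\phi\ge\psi$, with equality for $x\ge0$. Hence $\phi$ and $\psi$ have the same minimizer and the same minimum value.

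Let $J=2K$, and let $e_0,\dots,e_{J-1}$ be the standard basis of $\R^J$. Define the shift $Z$ by $Ze_j=e_{j+1}$ for $j<J-1$ and $Ze_{J-1}=0$. For $q\in(0,1]$ and $0\le k\le J$, set
\[
D=I-qZ,\qquad c^k=\sum_{j=k}^{J-1}q^je_j .
\]
We will use the relations
\begin{equation}\label{tail}
Dc^k=q^ke_k\quad(k<J),\qquad \|c^k\|_2^2\ge\tfrac12q^{2k}\|c^0\|_2^2\quad(k\le K).
\end{equation}
The first is a direct computation. The second follows from $\|c^k\|_2^2\ge q^{2k}\sum_{j<K}q^{2j}$.

\subsection{Proof of Theorem~\ref{thm:memory}}

Let $\beta=\sqrt{\kappa/40}$, so that $\beta\ge5m$, and define $q\in(0,1)$ by
\[
q^2=1-\frac{6m}{\beta^2}=1-\frac{240m}\kappa .
\]
All norms in this proof are Euclidean.

\medskip\noindent\emph{Step 1: Release patterns.}
Let $X_1,\dots,X_{J-1}$ be independent and uniform on $\{0,\dots,m\}$. For $m<d<J$, let $\chi_d$ be the indicator of the event that $X_d=0$ and $X_{d-1},\dots,X_{d-m}$ are all nonzero. Its mean is
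\[
\pi=\frac1m\Big(\frac m{m+1}\Big)^{m+1}\ge\frac1{4m}.
\]
If $1\le|d-d'|\le m$, then $\chi_d\chi_{d'}=0$. If $|d-d'|>m$, then $\chi_d$ and $\chi_{d'}$ are independent. The covariance matrix $C$ of the vector $\chi/\pi$ therefore has diagonal entries $1/\pi-1$, entries $-1$ for $1\le|d-d'|\le m$, and zeros elsewhere. Its absolute row sums are at most $6m$, so $\|C\|\le6m$.

Apply Carath\'eodory's theorem to the vector $(\chi_d\chi_{d'})_{d\le d'}$, and note that $\chi_d^2=\chi_d$. We obtain $T\le J^2$ realizations $\chi^1,\dots,\chi^T$ and positive weights $w_1,\dots,w_T$, summing to one, that reproduce the first and second moments of $\chi$. For each $t$, distinct elements of the set
\[
P_t=\{0\}\cup\{d:\ m<d<J,\ \chi^t_d=1\}
\]
differ by more than $m$. (If $J\le m+1$, take $T=1$ and $P_1=\{0\}$.)

\medskip\noindent\emph{Step 2: The objective.}
Define the lower triangular matrices
\[
G_t=\beta I+\sum_{m<d<J}\frac{\chi_d^t}{\pi}(qZ)^d,\qquad B_t=G_tD .
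\]
Since $\sum_tw_t\chi^t_d=\pi$ and $Z^J=0$, the mean of the matrices $B_t$ is
\[
B=\sum_tw_tB_t=\beta D+(qZ)^{m+1}.
\]
The variables are $x=(x_1,\dots,x_T)$ with $x_t\in\R^J$, so there are $JT\le8K^3$ of them. We refer to $x_{1,j},\dots,x_{T,j}$ as \emph{group $j$}. Write
\[
\bar x=\sum_t\sqrt{w_t}\,x_t,\qquad v_t=x_t-\sqrt{w_t}\,\bar x .
\]
Then $\sum_t\sqrt{w_t}\,v_t=0$ and $\|x\|^2=\|\bar x\|^2+\|v\|^2$. We set
\begin{equation}\label{psi}
\psi(x)=\frac12\Big\|\sum_t\sqrt{w_t}\,B_t^Tx_t-c^0\Big\|^2+2\beta^2\|v\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: The inverse of $B$.}
We have $B^{-1}=\sum_{l\ge0}h_l(qZ)^l$, where $h_l=0$ for $l<0$, $h_0=1/\beta$, and
\begin{equation}\label{rec}
\beta h_l=\beta h_{l-1}-h_{l-m-1}\qquad(l\ge1).
\end{equation}
We claim that $h_l\ge(1-2/\beta)h_{l-1}>0$ for all $l\ge1$. For $l\le m$ this is clear, since $h_l=h_{l-1}$. For $l>m$, the induction hypothesis gives
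\[
h_{l-1}\ge(1-2/\beta)^mh_{l-m-1}\ge(1-2m/\beta)h_{l-m-1}\ge\tfrac12h_{l-m-1},
\]
and the claim follows from \eqref{rec}. Summing \eqref{rec} gives $\beta h_l+\sum_{i\le l-m-1}h_i=1$, so $\sum_ih_i\le1$. Thus $B^{-1}$ is lower triangular and entrywise nonnegative, has a positive diagonal, and satisfies $\|B^{-1}\|\le1$.

\medskip\noindent\emph{Step 4: The condition number.}
Define $E:\R^J\to\R^{JT}$ by $(Ey)_t=\sqrt{w_t}(B_t-B)y$. With $y_d=(qZ)^dDy$, we have $\|y_d\|\le2q^d\|y\|$. Hence
\[
\|Ey\|^2=\sum_{d,d'}C_{dd'}\,y_d^Ty_{d'}\le6m\sum_d\|y_d\|^2\le\frac{24m}{1-q^2}\|y\|^2=4\beta^2\|y\|^2 .
\]
Since $\sum_t\sqrt{w_t}\,v_t=0$, the Hessian $H$ of $\psi$ satisfies
\[
x^THx=\|B^T\bar x+E^Tv\|^2+4\beta^2\|v\|^2 .
\]
Using $\|B\|\le2\beta+1$, $\|E\|\le2\beta$ and $\beta\ge5$, we get
\[
x^THx\le\big((2\beta+1)^2+8\beta^2\big)\|x\|^2\le13\beta^2\|x\|^2 .
\]
The inequality $\|a+b\|^2\ge\frac13\|a\|^2-\frac12\|b\|^2$ and Step~3 give
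\[
x^THx\ge\tfrac13\|\bar x\|^2+2\beta^2\|v\|^2\ge\tfrac13\|x\|^2 .
\]
The condition number is therefore at most $39\beta^2\le\kappa$.

\medskip\noindent\emph{Step 5: The iterates.}
For $0\le k\le J$, define
\[
\bar x^k=B^{-T}(c^0-c^k),\qquad x^k_t=\sqrt{w_t}\,\bar x^k .
\]
By Step~3, $x^k$ is positive on the groups $j<k$ and zero on the others. At $x^k$ we have $v=0$, and the vector in the first term of \eqref{psi} equals $-c^k$. Hence $\psi(x^k)=\frac12\|c^k\|^2$. In particular, $x^J$ is the minimizer and
\begin{equation}\label{values}
\phi(x^k)-\phi(x^\star)=\tfrac12\|c^k\|^2 .
\end{equation}
For $k<J$, \eqref{tail} shows that the gradient of $\psi$ with respect to $x_t$ is
\[
\nabla_{x_t}\psi(x^k)=-\sqrt{w_t}\,G_tDc^k=-\sqrt{w_t}\,q^kG_te_k .
\]
Thus $\nabla\psi(x^k)\le0$, and its support is
\[
\Y^k=\{(t,j):\ 0\le j<J,\ j-k\in P_t\}.
\]
We set $\Y^J=\emptyset$. Since $\nabla f=\nabla\psi-\mu\one$ and $x^k\ge0$, formula \eqref{mnsg} gives $g(x^k)=\nabla\psi(x^k)$. For $k<J$, the set $\Y^k$ contains all of group $k$ and no variable of an earlier group. By the separation property of the sets $P_t$,
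\begin{equation}\label{sep}
\Y^k\cap\Y^l=\emptyset\qquad\text{whenever }1\le|k-l|\le m .
\end{equation}

We show by induction that Algorithm~\ref{alg} generates the points $x^k$, with $\V^k=\Y^k$. Clearly $x^0=0$. Suppose that the algorithm has produced $x^0,\dots,x^k$, where $k<J$, and that $\V^l=\Y^l$ for $l<k$. Since $g(x^k)$ vanishes on $\W^k$ and $\tau=\infty$, we have $\V^k=\Y^k$. Then $\W^{k+1}$ is the union of the groups $j<k$ and of the sets $\Y^l$ with $\max\{0,k-m+1\}\le l\le k$. It contains the support of $x^{k+1}$, and by \eqref{sep} it does not meet $\Y^{k+1}$. Hence $x^{k+1}$ is the unique subspace minimizer on $\W^{k+1}$. The bound \eqref{memlower} now follows from \eqref{tail} and \eqref{values}.

\medskip\noindent\emph{Step 6: The OBA method.}
Let $m=1$. The number of variables that OBA may release starts at $\lfloor\eta n\rfloor$, for a parameter $\eta\in(0,1)$, and never decreases. Append variables, each contributing $\frac12x_i^2$ to $f$, until $\lfloor\eta n\rfloor\ge JT$. These variables remain zero, and the spectrum of the Hessian remains in $[\frac13,13\beta^2]$.

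Suppose that OBA is at $x^k$, with $k<J$. It releases all of $\Y^k$ and predicts a positive sign for each of these variables. Its subspace model is
\[
g(x^k)^Td+\tfrac12d^THd=\psi(x^k+d)-\psi(x^k),
\]
where $d$ is supported in $\supp(x^k)\cup\Y^k=\W^{k+1}$. Since $\nabla\psi(x^{k+1})$ vanishes on this set, the trial point is $x^{k+1}$. The variables in group $k$ pass the sign test. Any other released variables are zero at the trial point, so the corrective cycle fixes them. The next solve returns the same point, and the cycle ends.

The point $x^{k+1}$ lies in the predicted orthant and decreases $\phi$, which coincides with the piecewise quadratic model of OBA. The projected line search therefore accepts the unit step. Finally, the ISTA point $x^k_{\rm ISTA}$ is supported in $\W^{k+1}$, so
\[
\phi(x^{k+1})\le\phi(x^k_{\rm ISTA})\le\Gamma^k,
\]
where $\Gamma^k$ is the upper bound on $\phi(x^k_{\rm ISTA})$ used by the safeguard in \cite{oba}. Thus OBA accepts $x^{k+1}$. \qed

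\begin{rem}
The example has $|\nabla_if(x^k)|=\mu$ at the non-violating zero variables of every group, but it does not depend on this degeneracy. Add $\sum_{t,j}\theta^{J-j}x_{t,j}$ to $\psi$, with $\theta>0$ small. The minimizer of $\psi$ on the groups $j<k$ moves by $O(\theta^{J-k+1})$. The gradient on a group $j\ge k$ then changes by $\theta^{J-j}+O(\theta^{J-k+1})>0$. Hence the supports and the sets $\Y^k$ are unchanged, and the ties become strict inequalities.

Every trial point of the corrective cycle is now within $O(\theta)$ of $x^{k+1}$, so it is positive on the groups $j\le k$. It cannot also be positive on all of a nonempty set of remaining free variables from later groups, since it would then improve on the subspace minimizer on $\W^{k+1}$. The cycle therefore still ends on the groups $j\le k$, possibly after more corrections.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:general}}

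\emph{Parts (a) and (b).} We use a variant of Nesterov's tridiagonal example \cite{nesterov}. There are $J$ chain variables $y_0,\dots,y_{J-1}$ and a vector $z$ of $K\tau$ further variables, with
\[
\psi(y,z)=\tfrac12\|D^Ty-c^0\|_2^2+\tfrac12\|z\|_2^2 .
\]
The minimizer is $(D^{-T}c^0,0)\ge0$, and the minimum value is zero. We have $\nabla_y\psi=DD^Ty-e_0$, where $DD^T$ is tridiagonal.

We assign coordinates to these variables while the method runs, beginning with an arbitrary coordinate for $y_0$. We maintain the following property for some $j\le k$: the assigned chain variables are $y_0,\dots,y_j$, and $\W^k$ consists of $y_0,\dots,y_{j-1}$ and of components of $z$. At points supported in $\W^k$, the partial derivative of $\psi$ in every unassigned coordinate is zero, however the assignment is completed. The set $\W^{k+1}$ is therefore determined. We declare its unassigned members to be components of $z$. If it contains $y_j$, we assign $y_{j+1}$ to an unassigned coordinate outside $\W^{k+1}$. At most $K\tau$ components of $z$ are used in $K$ iterations.

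It follows that $x^K$ vanishes on $y_K,\dots,y_{J-1}$, so $\Delta_K\ge\frac12\|c^K\|_2^2$. The same holds for Algorithm~\ref{alg} with $\tau=\infty$ on the chain alone, since it releases at most one new chain variable in each iteration.

For (a), take $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The spectrum of the Hessian lies in $[(1-q)^2,(1+q)^2]$, so the condition number is at most $\kappa$. The bound follows from \eqref{tail}.

For (b), take $q=1$. The Hessian has norm at most $4$, and $\|d\|_2\le\|d\|_p$ for $p\le2$. The solution has $y_j=J-j$, so $\|x^\star\|_p^2\le J^{2+2/p}\le16K^{2+2/p}$. On the other hand, $\Delta_K\ge K/2$.

\medskip\noindent\emph{Parts (c) and (d).} Consider a block of $M\ge3$ variables with two distinguished indices $a\ne b$, and the quadratic
\[
\psi_0(y)=\tfrac12\|y\|_2^2+\tfrac1{2M}(\one^Ty)^2-y_ay_b-\one^Ty .
\]
Its Hessian has the eigenvalue $2$ on $e_a-e_b$, and the eigenvalue $1$ on vectors that vanish at $a$ and $b$ and sum to zero. On the remaining two-dimensional invariant subspace it has trace $2$ and determinant $2/M$. Its spectrum therefore lies in $[1/M,2]$. The minimizer is $\frac M2(e_a+e_b)$, with value $-M/2$.

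Let $\psi$ be the sum of $s/2$ such functions on separate blocks, so that $n=Ms/2$ and $\Delta_0=n/2$. While at least two variables of a block are outside the working set, the information available to the method does not depend on which of them are $a$ and $b$. At the first iteration at which fewer than two remain, we choose $a$ and $b$ among the variables that were outside the previous working set, including the one that is still outside if there is one. Pairs that are unspecified after $K$ iterations are chosen outside $\W^K$.

Thus $\W^K$ contains both distinguished indices of a block only if it contains the whole block. Suppose that it contains $j$ variables of the block. If $j<M$, then $y_ay_b=0$ at $x^K$, and
\[
\psi_0(y)\ge\tfrac12\|y\|_2^2-\one^Ty\ge-j/2 .
\]
The same bound holds for $j=M$. Summing over the blocks gives $\phi(x^K)\ge-K\tau/2$, that is,
\[
\Delta_K\ge\tfrac12(n-K\tau).
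\]
For (c), take $M=\lfloor\kappa/2\rfloor\ge\kappa/3$. Then the condition number is at most $\kappa$ and $n\ge\kappa s/6$. For (d), take a single block with $M=3K\tau$. Then $\|x^\star\|_1=3K\tau$ and $\Delta_K\ge K\tau=\|x^\star\|_1^2/(9\tau K)$. \qed

\end{document}
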